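# A SHORT CONVERGENCE PROOF FOR THE MMSSS2 CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Malik, Mamat, Abas, Sulaiman and Sukono established sufficient descent and global convergence for their MMSSS2 conjugate gradient method under the strong Wolfe line search with $\sigma<1/80$. They assume that the objective function is bounded below and has a Lipschitz gradient near the initial level set. Under the same assumptions, we give a shorter, self-contained proof, in which the arithmetic–geometric mean inequality replaces their two inductions. It yields sufficient descent and $\liminf_{k\to\infty}\|\mathbf g_k\|=0$ for all $\sigma<\sqrt{0.96}$. The convergence statement also holds for every $\sigma<1$ if the search directions are descent directions.

2010 *Mathematics Subject Classification.* 65K10, 90C30.

*Key words and phrases.* MMSSS2 method, Sufficient descent, Global convergence, Strong Wolfe line search.

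## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be a differentiable function with gradient $\mathbf g$. A conjugate gradient method for the problem

$$\min\{f(\mathbf x)\mid \mathbf x\in\mathbb R^n\} \tag{1.1}$$

starts from a point $\mathbf x_0$ and computes

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad k=0,1,2,\dots \tag{1.2}$$

Write $\mathbf g_k=\mathbf g(\mathbf x_k)$ and fix $0<\delta<\sigma<1$. Throughout, the stepsize $\alpha_k>0$ satisfies the strong Wolfe conditions [1]

$$\begin{cases} f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k,\\ |\mathbf g_{k+1}^T\mathbf d_k|\le-\sigma\,\mathbf g_k^T\mathbf d_k,\end{cases} \tag{1.3}$$

and the search directions are

$$\mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}\quad(k\ge1). \tag{1.4}$$

The scalar $\beta_k$ determines the method. Three choices relevant here are those of Fletcher–Reeves (FR) [2], conjugate descent (CD) [3] and Rivaie et al. (RMIL) [4]:

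$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|\mathbf g_k\|^2}{\mathbf g_{k-1}^T\mathbf d_{k-1}},\qquad \beta_k^{RMIL}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf d_{k-1}\|^2},$$

where $\|\cdot\|$ denotes the Euclidean norm.

Convergence proofs for such methods usually rest on a condition due to Zoutendijk [5] and Wolfe [6]. Al-Baali [7] combined it with an inductive descent estimate to treat the FR method for $\sigma<1/2$. For the CD method, descent follows from (1.3) in one step [3]. Dai et al. [8] showed that, under the strong Wolfe line search, ordinary descent can replace sufficient descent in the convergence analysis. Yousif [9] analyzed a nonnegative variant of the RMIL method under this line search, and Yousif et al. [10] developed that analysis into a general criterion.

Malik et al. [11] introduced the MMSSS2 method. Their main result is that it satisfies the sufficient descent condition and converges globally when $\sigma<1/80$. They bound $\|\mathbf g_k\|/\|\mathbf d_k\|$ by one induction and $\mathbf g_k^T\mathbf d_k/\|\mathbf g_k\|^2$ by another. They then square (1.4) and derive a contradiction with the Zoutendijk condition.

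This article obtains both conclusions, for a wider range of $\sigma$, from one bound on the length of $\beta_k\mathbf d_{k-1}$. Some ingredients are borrowed. The descent step is Fletcher's argument for the CD method, and Lemma 3.2 is the classical Zoutendijk lemma with its usual proof. The idea of estimating $\|\mathbf g_k\|^2$ by two consecutive directional derivatives comes from [8]. Our contribution is the bound (3.1) and its use to reach the direct estimate (3.6).

## 2. FORMULA AND ALGORITHM

The MMSSS2 parameter [11] is a modification of Zhang's NPRP parameter [12]. It can be written as

$$\beta_k=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(\dfrac{\|\mathbf g_k\|}{\|\mathbf g_k-\mathbf g_{k-1}\|}+1\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{(1-\mu)\|\mathbf d_{k-1}\|^2+\mu\|\mathbf g_{k-1}\|^2}. \tag{2.1}$$

We allow any $\mu\in(0,1)$ and put

$$\lambda=2\sqrt{\mu(1-\mu)}\in(0,1]. \tag{2.2}$$

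The value used in [11] is $\mu=0.6$, for which $\lambda=\sqrt{0.96}=0.9797\ldots$

**Algorithm 1.** *(MMSSS2 method [11])*

Step 1. *Fix $\mathbf x_0$, the parameters $\delta,\sigma,\mu$ and a tolerance $\epsilon\ge0$. Put $k=0$.*

Step 2. *Stop if $\|\mathbf g_k\|\le\epsilon$.*

Step 3. *Form $\mathbf d_k$ from (1.4) and (2.1).*

Step 4. *Find $\alpha_k>0$ and $\mathbf x_{k+1}$ satisfying (1.2) and (1.3).*

Step 5. *Increase $k$ by one and return to Step 2.*

As usual, Step 4 is performed only along a *descent direction*, that is, when $\mathbf g_k^T\mathbf d_k<0$. Thus, whenever Step 3 is reached with $k\ge1$, the vectors $\mathbf g_k$, $\mathbf g_{k-1}$ and $\mathbf d_{k-1}$ are nonzero. The second condition in (1.3) also gives $\mathbf g_k\ne\mathbf g_{k-1}$, so (2.1) is defined.

## 3. CONVERGENCE ANALYSIS UNDER THE STRONG WOLFE LINE SEARCH

We begin with the two properties to be proved.

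**Definition 3.1.** *The directions satisfy the sufficient descent condition if, for some $C>0$ and all $k$,*
$$\mathbf g_k^T\mathbf d_k\le-C\|\mathbf g_k\|^2.$$

**Definition 3.2.** *The method, run with $\epsilon=0$, converges globally if it either stops at a stationary point or generates an infinite sequence with*
$$\liminf_{k\to\infty}\|\mathbf g_k\|=0.$$

For a descent direction $\mathbf d_k$, let

$$z_k=\frac{|\mathbf g_k^T\mathbf d_k|}{\|\mathbf d_k\|}$$

be the length of the component of $\mathbf g_k$ along $\mathbf d_k$. The next lemma contains everything we need from (2.1).

**Lemma 3.1.** *Every direction $\mathbf d_k$, $k\ge1$, formed by Algorithm 1 satisfies*

$$\|\mathbf d_k+\mathbf g_k\|=\beta_k\|\mathbf d_{k-1}\|\le\frac{\|\mathbf g_k\|^2}{\lambda\|\mathbf g_{k-1}\|} \tag{3.1}$$

*and*

$$\left|\mathbf g_k^T\mathbf d_k+\|\mathbf g_k\|^2\right|\le\frac{\sigma z_{k-1}}{\lambda\|\mathbf g_{k-1}\|}\,\|\mathbf g_k\|^2. \tag{3.2}$$

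*Proof.* The numerator of (2.1) lies in $[0,\|\mathbf g_k\|^2]$. By the arithmetic–geometric mean inequality, the denominator is at least $\lambda\|\mathbf d_{k-1}\|\|\mathbf g_{k-1}\|$. With (1.4), this proves (3.1). By (1.4) and (1.3),

$$\left|\mathbf g_k^T\mathbf d_k+\|\mathbf g_k\|^2\right|=\beta_k|\mathbf g_k^T\mathbf d_{k-1}|\le\sigma z_{k-1}\,\beta_k\|\mathbf d_{k-1}\|,$$

so (3.2) follows from (3.1). □

**Theorem 3.1.** *Every direction formed by Algorithm 1 satisfies*

$$-1-\frac\sigma\lambda\le\frac{\mathbf g_k^T\mathbf d_k}{\|\mathbf g_k\|^2}\le-1+\frac\sigma\lambda. \tag{3.3}$$

*In particular, if $\sigma<\lambda$, the sufficient descent condition holds with $C=1-\sigma/\lambda$.*

*Proof.* For $k=0$ the quotient equals $-1$. For $k\ge1$, insert the Cauchy–Schwarz inequality $z_{k-1}\le\|\mathbf g_{k-1}\|$ into (3.2). □

For convergence we impose the same hypotheses on $f$ as [11].

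**Assumption 1.** *(A1) On the level set $\omega=\{\mathbf x\mid f(\mathbf x)\le f(\mathbf x_0)\}$, the function $f$ is bounded below by a number $f_*$. (A2) On a neighbourhood $\omega_0$ of $\omega$, the function $f$ is continuously differentiable and, for some $L>0$,*
$$\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in\omega_0.$$

It is standard [1] that (A1) makes Step 4 possible along every descent direction. Indeed, the function $f(\mathbf x_k+\alpha\mathbf d_k)-\delta\alpha\,\mathbf g_k^T\mathbf d_k$ has negative derivative at $\alpha=0$ and tends to $+\infty$ as $\alpha\to\infty$. It therefore attains its minimum over $[0,\infty)$ at some $\alpha_k>0$. There $\mathbf g_{k+1}^T\mathbf d_k=\delta\,\mathbf g_k^T\mathbf d_k$, and both conditions in (1.3) hold.

**Lemma 3.2** (Zoutendijk [5], Wolfe [6])**.** *Under Assumption 1,*

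$$\sum_k z_k^2\le\frac{L\,(f(\mathbf x_0)-f_*)}{\delta(1-\sigma)}, \tag{3.4}$$

*where the sum runs over all steps taken by Algorithm 1.*

*Proof.* The values $f(\mathbf x_k)$ decrease, so all iterates lie in $\omega$. The second condition in (1.3) and (A2) give

$$(1-\sigma)z_k\le\frac{(\mathbf g_{k+1}-\mathbf g_k)^T\mathbf d_k}{\|\mathbf d_k\|}\le L\alpha_k\|\mathbf d_k\|.$$

The first condition in (1.3) then gives

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\delta\alpha_k\|\mathbf d_k\|\,z_k\ge\frac{\delta(1-\sigma)}{L}\,z_k^2.$$

Sum over $k$ and use (A1). □

We can now prove the main theorem.

**Theorem 3.2.** *Let Assumption 1 hold, let $0<\delta<\sigma<1$, and run Algorithm 1 with $\epsilon=0$. Suppose that every $\mathbf d_k$ is a descent direction, which by Theorem 3.1 is automatic when $\sigma<\lambda$. Then either the algorithm stops at a stationary point, or*

$$\liminf_{k\to\infty}\|\mathbf g_k\|=0. \tag{3.5}$$

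*Proof.* Suppose the algorithm does not stop, and let $k\ge1$. Apply (3.2), using $|\mathbf g_k^T\mathbf d_k|=z_k\|\mathbf d_k\|$, and then bound $\|\mathbf d_k\|$ by (3.1) and the triangle inequality:

$$1\le\frac{z_k\|\mathbf d_k\|}{\|\mathbf g_k\|^2}+\frac{\sigma z_{k-1}}{\lambda\|\mathbf g_{k-1}\|}\le\frac{z_k}{\|\mathbf g_k\|}+\frac{z_k+\sigma z_{k-1}}{\lambda\|\mathbf g_{k-1}\|}.$$

Multiplying by the smaller of the two gradient norms yields

$$\min\{\|\mathbf g_{k-1}\|,\|\mathbf g_k\|\}\le z_k+\frac{z_k+\sigma z_{k-1}}{\lambda}. \tag{3.6}$$

The right side tends to zero by Lemma 3.2, and (3.5) follows. □

## 4. COMPARISON WITH EARLIER PROOFS

The algorithm is unchanged, so we refer to [11] for numerical experiments and compare the analyses instead. Nothing in this section is needed for the proofs above.

**The theorems of [11] follow in full.** Take $\mu=0.6$. If $\sigma<1/80$, then

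$$\frac{\sigma}{\lambda}<2\sigma<\frac{40\sigma}{1-40\sigma}.$$

Hence (3.3) and the Cauchy–Schwarz inequality give

$$\frac{\|\mathbf g_k\|}{\|\mathbf d_k\|}\le\frac1{1-\sigma/\lambda}<4,\qquad \frac{-1}{1-40\sigma}<\frac{\mathbf g_k^T\mathbf d_k}{\|\mathbf g_k\|^2}<\frac{80\sigma-1}{1-40\sigma}.$$

These are Theorems 3.1 and 3.2 of [11].

Theorem 3.3 of [11] asserts (3.5) under Assumption 1 and sufficient descent. Its statement does not repeat the restriction $\sigma<1/80$, although its proof uses that restriction. Our Theorem 3.2 proves the statement for every $\sigma<1$. The definition of sufficient descent is printed in [11] without the square on $\|\mathbf g_k\|$, while the inequality proved there has the square. Either version implies descent, so Theorem 3.2 covers both readings of the hypothesis.

**Why the proof is shorter.** In [11], the term $\mu\|\mathbf g_{k-1}\|^2$ is dropped from the denominator of (2.1). The resulting bound on $\beta_k\|\mathbf d_{k-1}\|$ still involves $1/\|\mathbf d_{k-1}\|$, so one must first show that the directions are not too short. The same need arises in the RMIL-type analysis of [9, 10]. Keeping both terms gives (3.1), whose right side contains no search direction. No estimate then has to be carried from one iteration to the next. Table 1 lists the differences.

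TABLE 1. The two proofs for $\mu=0.6$

| | Proof in [11] | Present proof |
|---|---|---|
| Estimates proved by induction | two | none |
| Squaring of (1.4) | used | not used |
| Final step | contradiction from a divergent series | inequality (3.6) |
| Zoutendijk lemma | cited | proved |
| Sufficient descent and convergence | $\sigma<1/80$ | $\sigma<\sqrt{0.96}$ |
| Convergence when descent is assumed | proved for $\sigma<1/80$ | proved for $\sigma<1$ |

Another possible route is [8, Theorem 2.3]. For descent directions and the strong Wolfe line search, it shows that either (3.5) holds or $\sum_k\|\mathbf g_k\|^4/\|\mathbf d_k\|^2<\infty$. That theorem is itself proved from the Zoutendijk condition and the square of (1.4), and applying it still requires an upper bound on $\|\mathbf d_k\|$. Once (3.1) is available, the two displayed lines in the proof of Theorem 3.2 make this detour unnecessary.

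**A rate.** Let Assumption 1 hold, and suppose that the steps $k=0,\dots,N$ have been taken, with $N\ge1$. The right side of (3.6) is at most $(2z_k+z_{k-1})/\lambda$, whose square is at most $5(z_k^2+z_{k-1}^2)/\lambda^2$. Summing over $1\le k\le N$ and using (3.4) gives

$$\min_{0\le k\le N}\|\mathbf g_k\|^2\le\frac{10L\,(f(\mathbf x_0)-f_*)}{\lambda^2\,\delta(1-\sigma)\,N}.$$

Thus, for $\sigma<\lambda$ and $\epsilon>0$, Algorithm 1 stops after $O(\epsilon^{-2})$ iterations.

## 5. CONCLUSION

Sufficient descent and global convergence of the MMSSS2 method both follow from the arithmetic–geometric mean inequality applied to the denominator of its parameter. With $\mu=0.6$, Assumption 1 and the strong Wolfe line search, this proves the main result of Malik et al. and enlarges its range from $\sigma<1/80$ to $\sigma<\sqrt{0.96}$. For the remaining values $\sigma<1$, global convergence holds provided the directions are descent directions.
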